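# Embedding Dynamical Systems in Echo State Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the state of a random recurrent network, driven by scalar observations of an $m$-dimensional dynamical system, is a faithful copy of the state of that system. The Embedding Conjecture of Hart, Hook and Dawes says that this happens generically, for any $C^1$ sigmoid activation and any number $n>2m$ of neurons. We show that the conjecture is false, even for smooth systems without periodic points: one activation fails on an open set of weights and observations for every $n$. We then give two ways to restore it. It holds for every piecewise smooth activation when the system is a generic flow sampled at a generic rate. It holds for every $C^1$ activation when the sampled system also has only countably many minimal sets.

## 1 Introduction

An echo state network (ESN) is a recurrent network with random, untrained internal weights. Let $x_t=\phi(x_{t-1})$ be an orbit of a diffeomorphism of a compact $m$-manifold $M$, observed through $\omega:M\to\mathbb R$. The network computes
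$$r_t=\sigma\big(Ar_{t-1}+w\,\omega(x_t)+b\big)\in\mathbb R^n .$$
If $A$ is sufficiently contracting, then $r_t-f(x_t)\to0$ for a $C^1$ map $f:M\to\mathbb R^n$, the *echo state map*. When $f$ is an embedding, every future observation is a $C^1$ function of $f(x_t)$, so forecasting reduces to regression.

Hart, Hook and Dawes [9, Conjecture 2.3.4] conjectured that $f$ is generically an embedding when $n>2m$. Their activations are all $\sigma\in C^1(\mathbb R,(-1,1))$ with $0<\sigma'<1$, and they allow unspecified additional hypotheses on $\phi$. Under the hypotheses on periodic points used in Takens' theorem [15], they showed that the triples $(A,w,\omega)$ giving an embedding form a nonempty open set in the $C^1$ topology. They left density open. We consider three questions:

1. Can hypotheses on periodic points make the conjecture true?
2. For which activations does it hold?
3. For which systems does it hold with every activation?

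**Our contributions.** The answer to the first question is no.

**Theorem 1.** *There are a $C^\infty$ diffeomorphism $\phi$ of the torus $\mathbb T^3$ without periodic points, and an activation $\sigma\in C^1(\mathbb R,(-1,1))$ with $0<\sigma'<1$, with the following property. For every $n$ and every bias $b\in\mathbb R^n$, there is a nonempty open set of admissible triples $(A,w,\omega)$ for which $Df$ has rank at most one at some point. The activation can be taken arbitrarily $C^1$-close to any $C^\infty$ activation in the same class.*

Here *admissible* refers to the contraction condition of the conjecture, recalled in Section 2. The open set contains smooth observations. Hence the failure persists in every $C^r$ topology and has positive probability under any fully supported law on triples. By Takens' theorem, seven delay coordinates generically embed this same system.

Our positive results answer the other two questions with $n\ge2m+1$ neurons. Theorem 2 treats all piecewise smooth activations, including softsign, ELU and spline sigmoids. Theorem 3 treats all $C^1$ activations and restricts the recurrence of $\phi$ instead. Together they show that an aperiodic counterexample needs both a rough activation and uncountably many minimal sets.

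**Technical contribution.** For Theorem 1 we build a continuous slope $\sigma'$ that can be made to take prescribed values along an entire orbit, robustly in the weights and the observation. For Theorems 2 and 3 we prove that almost every network can move its state in all $n$ directions, from every initial state, whatever the activation (Proposition 1).

**Related work.** Grigoryeva, Hart and Ortega studied the differentiability of echo state maps [6] and proved an embedding theorem for linear reservoirs [7]. Our treatment of fixed points uses their resolvent criterion. A recent preprint [5] gives an embedding theorem for linear chains in continuous time. Hart [8] proves generic embedding when the whole reservoir map may be perturbed, which does not preserve the form of an ESN. Our dimension counts follow the approach of Sauer, Yorke and Casdagli [12].

Albertini and Dai Pra [1] studied accessibility of recurrent networks under an independence hypothesis on the activation. The use of inputs that are nonsingular from every initial state is taken from control theory [14]. Our counterexample draws on Schoenberg's space-filling curve [13], on constructions by successive periodic approximation [2, 4], and on Wilson's way of removing periodic orbits [16]. Lemma 6 combines the averaging method for functional equations [11] with the classical description of finite-dimensional spaces of translates [3].

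**Outline.** Section 2 fixes notation and explains the strategy. Section 3 presents the positive results, Section 4 sketches the counterexample, and Section 5 lists what remains open. The appendices contain the full proofs.

## 2 Setup and overview

### 2.1 Notation and preliminaries

Let $M$ be a compact smooth Riemannian manifold without boundary, of dimension $m\ge1$. Let $\phi$ be a $C^1$ diffeomorphism of $M$, and put $\psi=\phi^{-1}$ and $L=\max(1,\|D\psi\|_\infty)$. A triple $(A,w,\omega)\in\mathbb R^{n\times n}\times\mathbb R^n\times C^1(M)$ is *admissible* if $\|A\|_2L<1$.

An *activation* is any $\sigma\in C^1(\mathbb R)$ with $0<\sigma'\le1$, applied entrywise. This class contains that of [9]. We call $\sigma$ *piecewise smooth* if it is $C^\infty$ on an open set $\Omega$ with countable complement.

We work with the preactivation $g=g_\omega$, defined by
$$g=A\,\sigma(g\circ\psi)+w\,\omega+b. \tag{1}$$
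Then $f=\sigma(g)$. Since $\sigma$ is a diffeomorphism onto its image, $f$ and $g$ have the same rank, and one is injective if the other is. Write
$$D(x)=\operatorname{diag}\sigma'(g(x)),\qquad J_0=I,\qquad J_k(x)=AD(\psi x)\,AD(\psi^2x)\cdots AD(\psi^kx).$$

**Lemma 1.** *For an admissible triple, (1) has a unique bounded solution. It is $C^1$ and depends continuously in $C^1$ on the triple. The map $(x,\omega)\mapsto g_\omega(x)$ is $C^1$, with*
$$Dg(x)=\sum_{k\ge0}J_k(x)w\;d(\omega\circ\psi^k)(x),\qquad \partial_\omega g(x)\,\eta=\sum_{k\ge0}J_k(x)w\,\eta(\psi^kx). \tag{2}$$

We use three standard facts [10]. Embeddings of a compact manifold form a $C^1$-open set. Immersions are $C^1$-dense when $n\ge2m$. The critical values of a $C^\infty$ map form a null set (Sard's theorem).

### 2.2 High-level proof strategy

Call $x$ *$N$-controllable* if $J_0(x)w,\dots,J_{N-1}(x)w$ span $\mathbb R^n$. To express this without reference to $M$, take $a\in\mathbb R^n$ and $u\in\mathbb R^N$, and run the network:
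$$z_1=a+wu_1,\qquad z_{t+1}=A\sigma(z_t)+b+wu_{t+1}.$$
Call $(a,u)$ *nonsingular* if $\partial z_N/\partial u$ has rank $n$. Then $x$ is $N$-controllable exactly when the pair
$$a=A\sigma(g(\psi^Nx))+b,\qquad u=(\omega(\psi^{N-1}x),\dots,\omega(x))$$
is nonsingular. Our first proposition supplies nonsingular pairs.

**Proposition 1.** *Let $\sigma$ be an activation, $n\ge2$ and $N=n^2$. For almost every $(A,w)$, the following hold for all $a,b\in\mathbb R^n$.*

1. *The inputs $u$ for which $(a,u)$ is nonsingular are dense.*
2. *Suppose $\sigma$ is piecewise smooth. At every $u$ for which all $z_{t,i}$ lie in $\Omega$, some $n\times n$ minor of $\partial z_N/\partial u$ has a nonzero Taylor series in $u$.*

The second converts controllability into embedding.

**Proposition 2.** *Let $n>2m$ and $\|A\|_2L<1$. Suppose the set $P$ of periodic points of period less than $2N$ is finite. Let $\mathcal O\subset C^1(M)$ be open, and suppose that for a dense set of $\omega\in\mathcal O$ every point outside $P$ is $N$-controllable. Then for a residual set of $\omega\in\mathcal O$, the map $g$ is injective and is an immersion outside $P$.*

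A counterexample must therefore contain uncontrollable points that survive all small perturbations.

### 2.3 Illustrative examples

If $A$ is a nonzero multiple of the shift matrix and $w=e_1$, the network is a delay line. Every point is $n$-controllable, whatever the activation.

Now take $A$ near a positive diagonal matrix, and $w$ with nonzero entries. There is a positive vector $d$ for which $A\operatorname{diag}(d)w$ is parallel to $w$. If the slopes of the neurons equal $d$ along the whole past of $x$, then (2) shows that $Dg(x)$ has rank at most one. This looks like infinitely many coincidences, but a rough activation can force them.

## 3 Embedding results for echo state networks

Fix $n$, $b$ and $\sigma$. We use the following conditions.

**Assumptions:**

1. *Enough neurons and contraction:* $n>2m$ and $\|A\|_2L<1$.
2. *Few short cycles:* the set $P$ of periodic points of period less than $4n^3$ is finite.
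3. *Short cycles are simple equilibria:* every $x\in P$ is fixed, and $D\phi(x)$ has distinct eigenvalues.
4. *Tame recurrence:* $\phi$ has countably many minimal sets and no periodic points outside $P$.

A minimal set is a nonempty compact invariant set in which every orbit is dense. In both theorems below, the exceptional set of weights does not depend on $(M,\phi)$.

**Theorem 2.** *Let $\sigma$ be piecewise smooth. For almost every $(A,w)$ and every system satisfying Assumptions 1 and 2, a residual set of $\omega\in C^1(M)$ makes $f$ injective and an immersion outside $P$. If Assumption 3 also holds, $f$ is an embedding for an open dense set of $\omega$.*

*Proof sketch.* By Proposition 1, each singular block of $n^2$ inputs costs one dimension. With $2n$ blocks, the cost exceeds the $n+m$ dimensions available from the initial state and the point of $M$. Proposition 2 then applies. Fixed points are handled directly. ∎

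**Theorem 3.** *Let $\sigma$ be any activation. For almost every $(A,w)$ and every system satisfying Assumptions 1–4, $f$ is an embedding for an open dense set of $\omega\in C^1(M)$.*

*Proof sketch.* Generically, one chosen point in each minimal set is controllable. Controllability is open and propagates forward in time, so it spreads to all of $M$. ∎

In both cases Lemma 1 shows that the embedding triples are open and dense, which is the form of the conjecture in [9].

### 3.1 Discussion of the assumptions

Assumption 1 is that of the conjecture. Some restriction on short cycles is necessary: if $\phi$ is the identity, then $f$ factors through the scalar $\omega$. In Theorem 2, Assumption 3 is used only to obtain immersion at the points of $P$. Theorem 1 shows that piecewise smoothness cannot be dropped from Theorem 2, and that Assumption 4 cannot be dropped from Theorem 3.

### 3.2 Examples of systems which satisfy our assumptions

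1. *Sampled flows.* This is the motivating case in [9]. A generic vector field has countably many closed orbits and finitely many equilibria, each with distinct eigenvalues. For all but countably many $\tau$, its time-$\tau$ map satisfies Assumptions 2 and 3. The flow may be chaotic.
2. *Morse–Smale flows.* If the equilibria have distinct eigenvalues, the same choice of $\tau$ also gives Assumption 4.
3. *Minimal diffeomorphisms.* These include quasiperiodic motions on tori, and satisfy Assumptions 2–4.

## 4 A counterexample with a rough activation

*Proof sketch of Theorem 1.* We build $\phi$ and $\sigma'$ together, in levels. At level $l$, the approximating map is periodic on a family of small discs, so an orbit imposes finitely many constraints on the slopes. We add to $\sigma'$ an oscillation of amplitude of order $2^{-l}$. It is fast enough that every disc contains a smaller one on which the error bound for all these constraints is halved.

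The discs of the next level are placed so densely that the smaller disc always contains one. In the limit we obtain an invariant set on which neuron $i$ has exactly a prescribed slope $d_i$. The set moves when the triple is perturbed, but it does not disappear. Choosing $d$ as in Section 2.3 gives rank at most one. A third dimension is used to remove all periodic points. ∎

## 5 Conclusion and Future Work

The Embedding Conjecture fails for $C^1$ activations even in the absence of periodic points. For generic sampled flows it is restored by regularity of either the activation or the recurrence.

Several questions remain. We have not proved immersion at periodic points with periods from $2$ to $4n^3-1$. We do not know whether Hölder continuity of $\sigma'$ suffices in Theorem 2. Finally, our counterexample uses a specially constructed $\phi$ and destroys immersion. We do not know whether injectivity can also fail robustly, or whether failure occurs for locally generic $\phi$.

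## A Proof of the counterexample

Discs are closed and round. A $C^1$ function $\zeta$ on a planar disc is *$K$-regular* if it takes values in $[1,2]$ and $1/K\le|\nabla\zeta|\le K$. The following lemma is proved in Section A.1.

**Lemma 2.** *For all $k,K\ge1$ and $r>0$ there are a Lipschitz function $s:[1,2]\to[-1,1]$ and a radius $\rho>0$ with the following property. Let $\zeta_1,\dots,\zeta_k$ be $K$-regular on a disc $U$ of radius $r$, with repetitions allowed. Let $e:[1,2]\to\mathbb R$ be $K$-Lipschitz, with $|e\circ\zeta_j|\le1$ on $U$ for all $j$. Then $U$ contains a disc of radius $\rho$ on which $|(e-s)\circ\zeta_j|\le1/2$ for all $j$.*

*Proof of Theorem 1.*

**Step 1: nested periodic discs.** For $l\ge1$ we construct a smooth diffeomorphism $\phi_l$ of the flat torus $\mathbb T^2$, a finite family $\mathcal D_l$ of disjoint discs of radius $r_l$, and a function $s_l$. The map $\phi_l$ permutes these discs isometrically in cycles of length $T_l$, and $\phi_l^{T_l}$ is the identity on them. Put
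$$S_l=\sum_{j<l}2^{-j}s_j,\qquad K_l=2^l\,(l+\operatorname{Lip}S_l).$$
We require $r_l\le1/(lK_l)$. Start with $\phi_1=\mathrm{id}$, $T_1=1$, and one disc of radius $1/4$.

Given $\phi_l$ and $\mathcal D_l$, apply Lemma 2 with $(k,K,r)=(lT_l,K_l,r_l)$ to obtain $s_l$ and $\rho_l$. In the interior of one disc from each cycle, place finitely many disjoint small discs, called *cells*, so that every subdisc of radius $\rho_l$ contains a cell. Transport the cells around the cycle by $\phi_l$.

In one cell from each cycle of cells, apply the twist $(\varrho,\vartheta)\mapsto(\varrho,\vartheta+2\pi\chi(\varrho)/q)$ in polar coordinates. Here $\chi$ is smooth, equals $1$ on the inner half of the cell, and vanishes near its boundary. Let $\phi_{l+1}$ be these twists followed by $\phi_l$. For a fixed small $\varepsilon_0$, take $q\ge2$ so large that
$$\|\phi_{l+1}-\phi_l\|_{C^l}\le\varepsilon_02^{-l}.$$
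On the inner half of each twisted cell, $\phi_{l+1}^{T_l}$ is rotation by $2\pi/q$. Choose there a disc of sufficiently small radius $r_{l+1}$ whose $q$ rotates are disjoint. The orbits of these discs form $\mathcal D_{l+1}$, with $T_{l+1}=qT_l$.

The maps $\phi_l$ converge to a $C^\infty$ diffeomorphism $\phi_\infty$ that is $C^1$-close to the identity. All later twists preserve each disc of $\mathcal D_l$, so $\phi_\infty$ permutes these discs as $\phi_l$ does. The set $\mathcal K=\bigcap_l\bigcup\mathcal D_l$ is compact and invariant. It has no periodic point, since a period would be a multiple of every $T_l$.

**Step 2: the system.** Choose a smooth $\beta:\mathbb T^2\to[0,1]$ that vanishes exactly on $\mathcal K$, and a small $\theta\in\mathbb R^2$ with an irrational coordinate. On $\mathbb T^2\times\mathbb R/\mathbb Z$ define
$$\phi(x,y)=\Big(x+\cos^2(\pi y)\,(\phi_\infty(x)-x)+\sin^2(\pi y)\,\theta,\ \ y+\varepsilon_0\cos^2(\pi y)\big(\sin^2(\pi y)+\beta(x)\big)\Big).$$
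This map is $C^1$-close to the identity, so it is a diffeomorphism. On $y=1/2$ it is translation by $\theta$, which has no periodic point.

The region $-1/2<y<1/2$ is invariant, and $y$ is nondecreasing along its orbits. A periodic orbit there would have constant $y$, which forces $y=0$ and $x\in\mathcal K$. On $\mathcal K\times\{0\}$ the map is $\phi_\infty$. Hence $\phi$ has no periodic point. From now on we identify $\mathbb T^2$ with $\mathbb T^2\times\{0\}$.

**Step 3: the activation.** Let $\sigma_0$ be any $C^\infty$ function with $|\sigma_0|<1$ and $0<\sigma_0'<1$. Extend $S=\sum_l2^{-l}s_l$ from $[1,2]$ to a continuous, compactly supported function with integral zero. Set
$$\sigma(z)=\sigma_0(z)+\kappa\int_{-\infty}^zS .$$
For small $\kappa>0$, this activation is in the required class and is as close to $\sigma_0$ as we wish. We also take $\kappa<\min_{[1,2]}\sigma_0'$.

**Step 4: prescribing the slopes on an invariant set.** Fix $n$ and $b$. Choose distinct $p_1,\dots,p_n\in(1,2)$ with $w_i^0:=p_i-b_i\ne0$, and disjoint closed intervals $Z_i\subset[1,2]$ centered at $p_i$.

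For $d\in[0,2]^n$, let $e^d=(d_i-\sigma_0')/\kappa$ on $Z_i$. Extend it linearly between these intervals and by constants beyond them. Fix $\ell\ge n$ so large that every $e^d$ is $\ell$-Lipschitz, each $Z_i$ has length greater than $2/\ell$, and $2/\ell\le|w_i^0|\le\ell/2$. For $l\ge\ell$, the function
$$e_l^d=2^l(e^d-S_l)$$
is $K_l$-Lipschitz, and $e_{l+1}^d=2(e_l^d-s_l)$.

Let $O_\ell$ be the union of one cycle of $\mathcal D_\ell$. Suppose a $C^1$ map $g$ and a vector $d$ satisfy, on $O_\ell$ and for all $i$,
$$g_i\in Z_i,\qquad 1/\ell\le|\nabla g_i|\le\ell,\qquad|e_\ell^d\circ g_i|\le1, \tag{3}$$
with gradients taken along $\mathbb T^2$. We claim that $\sigma'\circ g_i=d_i$ for all $i$ on some nonempty invariant set.

Assume inductively that $O_l\subset O_\ell$ is the union of a cycle of $\mathcal D_l$, and that $|e_l^d\circ g_i|\le1$ on $O_l$. Let $U$ be one of its discs. The $nT_l$ functions $g_i\circ\phi_l^t$, for $0\le t<T_l$, are $K_l$-regular on $U$, because $\phi_l^t$ is an isometry there.

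Lemma 2 gives a subdisc of radius $\rho_l$ on whose entire $\phi_l$-orbit we have $|e_{l+1}^d\circ g_i|\le1$. This subdisc contains a cell. Its orbit therefore contains a cycle $O_{l+1}$ of $\mathcal D_{l+1}$, which completes the induction.

The set $O=\bigcap_lO_l\subset\mathcal K$ is nonempty and invariant under $\phi$ and $\psi$. On it, $|e^d-S_l|\circ g_i\le2^{-l}$ for all $l\ge\ell$. Thus $S\circ g_i=e^d\circ g_i$, that is, $\sigma'\circ g_i=d_i$.

**Step 5: the open set.** Put $d_i^0=\sigma_0'(p_i)+\kappa S_\ell(p_i)\in(0,2)$, so that $e_\ell^{d^0}(p_i)=0$. Choose a smooth $\omega^0$ that equals $1+(x-x_U)_1$ on each disc $U$ of $O_\ell$, where $x_U$ is the center of $U$.

On $O_\ell$, the function $w_i^0\omega^0+b_i$ is within $\ell r_\ell/2\le1/(2K_\ell)$ of $p_i$, and its gradient has length $|w_i^0|$. Hence (3) holds for all $g$ that are $C^1$-close to $w^0\omega^0+b$ and all $d$ close to $d^0$.

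Let $A^0=\varepsilon\operatorname{diag}(1/d_i^0)$ with $\varepsilon>0$ small. For $(A,w)$ near $(A^0,w^0)$, define
$$d_i=\varepsilon\,(A^{-1}w)_i/w_i .$$
This vector is close to $d^0$, and $A\operatorname{diag}(d)w=\varepsilon w$. By Lemma 1, the solution of (1) tends to $w\omega+b$ in $C^1$ as $A\to0$. So (3) holds on a neighborhood of $(A^0,w^0,\omega^0)$ consisting of admissible triples.

For each such triple, take $x\in O$. Then $J_k(x)w=\varepsilon^kw$ for all $k$. By (2), the image of $Dg(x)$ lies in $\mathbb Rw$. ∎

### A.1 Proof of Lemma 2

We first treat functions whose values are separated.

**Claim.** *Given $K,\varrho,\gamma$, the following holds for all large $F$. If $\zeta_1,\dots,\zeta_k$ are $K$-regular on a disc of radius $\varrho$, and any two differ by at least $\gamma$ at every point, then for any signs $\epsilon_j$ there is a point at which $\epsilon_j\cos(\exp(F\zeta_j))\ge3/4$ for all $j$.*

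Order the functions so that $\zeta_{j+1}\ge\zeta_j+\gamma$, and put $p(z)=\exp(-Fz)/F$. Suppose the current disc has center $x$ and radius at least $4\pi Kp(\zeta_j(x))$. For $j=1$ this holds if $F\ge4\pi K/\varrho$.

Follow a gradient curve of $\zeta_j$ from $x$ for half the radius. The phase $\exp(F\zeta_j)$ increases by at least $2\pi$, so its cosine equals $\epsilon_j$ at some point $x'$ of the curve. The disc about $x'$ of radius $p(\zeta_j(x'))/(8K)$ lies in the current disc. On it the phase differs from its value at $x'$ by less than $1/4$. Its radius is at least $4\pi Kp(\zeta_{j+1}(x'))$ if $\exp(F\gamma)\ge32\pi K^2$. Induction proves the claim.

The functions in Lemma 2 need not be separated, so we use $R=4k^2+4$ rounds. Put $\Lambda_0=K$, and choose $r_0\le r$ with $14KR\Lambda_0r_0\le1$. For $\nu=1,\dots,R$, let $F_\nu$ be given by the claim with $\varrho=r_{\nu-1}/2$ and $\gamma=4Kr_{\nu-1}$. Let $\theta_\nu(z)$ be $2\cos(\exp(F_\nu z))$ clipped to $[-1,1]$. Put
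$$\Lambda_\nu=\Lambda_{\nu-1}+2F_\nu\exp(2F_\nu)/R,$$
and choose $r_\nu\le r_{\nu-1}/2$ with
$$14KR\Lambda_\nu r_\nu\le1. \tag{4}$$
Set $s=R^{-1}\sum_\nu\theta_\nu$ and $\rho=r_R$. These depend only on $k,K,r$.

Given $e$ and the $\zeta_j$, let $e_\nu=e-R^{-1}\sum_{\nu'\le\nu}\theta_{\nu'}$, which is $\Lambda_\nu$-Lipschitz. We construct nested discs $U_\nu\subset U$ of radius $r_\nu$, and track
$$\mu_\nu=\max_j\max_{U_\nu}|e_\nu\circ\zeta_j|,\qquad\mu_0\le1.$$
Some pairs of indices will be declared *split*. A split pair satisfies $|\zeta_j-\zeta_{j'}|\ge4Kr_\nu$ on $U_\nu$, and so stays split. Initially no pair is split. In round $\nu$, let $U'$ be the concentric disc with half the radius of $U_{\nu-1}$.

*Case 1: some unsplit pair differs by more than $6Kr_\nu$ at a point of $U'$.* Center $U_\nu$ at that point and declare the pair split. Then $\mu_\nu\le\mu_{\nu-1}+1/R$. This case occurs at most $k^2$ times.

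*Case 2: every unsplit pair differs by at most $6Kr_\nu$ on $U'$.* Choose a maximal set of pairwise split indices as representatives. Assign to each $j$ a representative $j^*$ that equals $j$ or is not split from it. Let $\epsilon_{j^*}$ be the sign of $e_{\nu-1}\circ\zeta_{j^*}$ at the center of $U'$, with either sign allowed at zero. Center $U_\nu$ at the point $x\in U'$ that the claim gives for the representatives.

For $y\in U_\nu$ we have $|\zeta_j(y)-\zeta_{j^*}(x)|\le7Kr_\nu$. By (4), this gives $\theta_\nu(\zeta_j(y))=\epsilon_{j^*}$. Also $\zeta_j(y)$ is within $4Kr_{\nu-1}$ of the value of $\zeta_{j^*}$ at the center of $U'$. By (4) for $\nu-1$, this gives $\epsilon_{j^*}e_{\nu-1}(\zeta_j(y))\ge-1/R$. Therefore
$$\mu_\nu\le\max(\mu_{\nu-1}-1/R,\ 2/R).$$

Combining the two cases, $\mu_R\le\max(2k^2,\,k^2+2)/R\le1/2$. ∎

## B Proof of Proposition 1

Write $h=1/\sigma'$, $H=\log h$, $B=A^{-1}$ and $c=Bw$. Let $\odot$ denote the entrywise product. We use four lemmas, proved in Section B.1.

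**Lemma 3.** *Take countably many real $C^\infty$ functions on open subsets of $\mathbb R$, and let $\mathbb K$ be the field generated by their critical values. For almost every $(A,w)$, the entries of $A$ and $w$ are algebraically independent over $\mathbb K$.*

**Lemma 4.** *Suppose the entries of $(A,w)$ are algebraically independent over a field $\mathbb K\subset\mathbb R$. Let $L_1,\dots,L_n$ be nonzero diagonal matrices with $(L_t)_{ii}\in\mathbb K\,w_i^{d_t}$ for integers $d_t\ge0$. Then for some $s$, the vectors $L_sB\,L_{s+1}B\cdots L_tB\,w$, for $s\le t\le n$, span the range of $L_s$.*

**Lemma 5.** *Each of the following conditions holds only for a null set of pairs $(\alpha,\beta)$ with $\alpha\ne0$.*

1. *For some $x,y$, we have $H(y+\alpha v)=H(x+v)+\beta$ for all small $v$.*
2. *For piecewise smooth $\sigma$ and some $x,y\in\Omega$, this identity holds for the Taylor series in $v$.*

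**Lemma 6.** *Let $\alpha_1,\dots,\alpha_k$ be $C^1$ near $0\in\mathbb R$, with $\alpha_j(0)=0$ and distinct derivatives at $0$. Let $\beta_j$ and $f_j$ be continuous near $0$, with $\beta_j(0)\ne0$. If $\sum_j\beta_j(y)f_j(\alpha_j(y)+u)=0$ near $(0,0)$, then near $0$ each $f_j$ solves a nontrivial homogeneous linear differential equation with constant coefficients.*

We call a solution of such an equation an *exponential polynomial*. Its *minimal polynomial* is the monic characteristic polynomial of its equation of least order.

Since $(A,w)\mapsto(w,c)$ is a submersion where $A$ is invertible and $w\neq0$, we may assume that for all $i\ne j$ the pair
$$\big(w_j/w_i,\ \log(c_iw_j/(c_jw_i))\big), \tag{5}$$
when defined, avoids the null sets of Lemma 5.

*Proof of part 2.* We first choose the field. Apply Lemma 3 to the functions $h^{(d)}$ on $\Omega$, for $d\ge0$, and to the entries of
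$$q_k=\mathcal H_k^{-1}(h^{(k)},\dots,h^{(2k-1)})^T,\qquad\mathcal H_k=(h^{(i+j)})_{0\le i,j<k},$$
on the sets where $\mathcal H_k$ is invertible.

Suppose the Taylor series of $h$ at $x$ is that of an exponential polynomial of order $k$. Then $\mathcal H_k(x)$ is invertible, since a kernel vector would give an equation of lower order. The Taylor series of $q_k$ at $x$ is constant, and its value gives the coefficients of the equation. So the minimal polynomial has coefficients in $\mathbb K$. Likewise, if the series is a polynomial of degree at most $d$, then $h^{(d)}(x)\in\mathbb K$.

Suppose all the minors have zero Taylor series at some input $u^0$. Write $u=u^0+U$, and replace every function by its Taylor series. Let $\mathcal R_t=\mathbb R[[U_1,\dots,U_t]]$ and $\partial_t=\partial/\partial U_t$.

Let $V_t$ be the span of $\partial_1z_t,\dots,\partial_tz_t$ over the fraction field of $\mathcal R_N$. These generators have entries in $\mathcal R_{t-1}$. Hence $V_t$ is closed under $\partial_t$, and its annihilator is spanned by vectors in $\mathcal R_{t-1}^n$. Moreover,
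$$V_{t+1}=A\operatorname{diag}(\sigma'(z_t))\,V_t+\operatorname{span}(w).$$
The dimensions of $V_1,\dots,V_{n^2}$ are nondecreasing and lie in $\{1,\dots,n-1\}$. So there are $n$ consecutive times $t$ with $\dim V_{t+1}=\dim V_t$. At each of them,
$$v\in V_{t+1}\ \Longrightarrow\ (Bv)\odot h(z_t)\in V_t. \tag{6}$$
In particular, $c\odot h(z_t)\in V_t$.

Fix such a time $t$, and write
$$z_{t,j}=z_{t,j}^0+w_j(\alpha_j+U_t),\qquad h(z_{t,j})=f_j(\alpha_j+U_t).$$
Here $\alpha_j\in\mathcal R_{t-1}$ has no constant term, and $f_j(v)$ is the series of $h(z^0_{t,j}+w_jv)$. Let $I_t=\{i:e_i\notin V_t\}$, which is nonempty.

**Step 1: the $\alpha_j$ are distinct.** If $\alpha_i=\alpha_j$ with $i\ne j$, then $e_i/w_i-e_j/w_j$ annihilates $V_t$. Hence $c_if_i/w_i=c_jf_j/w_j$. Taking logarithms contradicts our assumption on (5).

**Step 2: $f_i$ is an exponential polynomial for $i\in I_t$.** Choose an annihilator $\lambda\in\mathcal R_{t-1}^n$ of $V_t$ with $\lambda_i\ne0$. Let $J$ be its support and $k=|J|$. Then
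$$\sum_{j\in J}\lambda_jc_j\,f_j(\alpha_j+U_t)=0. \tag{7}$$
By Step 1, some real combination $\partial$ of $\partial_1,\dots,\partial_{t-1}$ makes the series $\partial\alpha_j$ distinct. Applying $\partial^l$ to (7), for $0\le l<k$, gives
$$\sum_{j\in J}P_{lj}(\partial_t)\,f_j(\alpha_j+U_t)=0.$$
Here $P_{lj}\in\mathcal R_{t-1}[X]$ has degree at most $l$, and its coefficient of $X^l$ is $\lambda_jc_j(\partial\alpha_j)^l$.

By the Vandermonde formula, $P=\det(P_{lj})$ is nonzero. By Cramer's rule, $P(\partial_t)$ annihilates each $f_j(\alpha_j+U_t)$. Substitute $U_t-\alpha_j$ for $U_t$, and take the coefficient of a monomial in $U_1,\dots,U_{t-1}$ that occurs in $P$. This gives a nontrivial equation for $f_j$ with real constant coefficients, for every $j\in J$.

**Step 3: $f_i$ is a polynomial for $i\in I_t$.** Let $\chi_j$ be the minimal polynomial of $f_j$. Its roots have the form $w_j\xi$ with $\xi$ algebraic over $\mathbb K$. Applying $\prod_{j\in J\setminus\{i\}}\chi_j(\partial_t)$ to (7) shows that $\chi_i$ divides this product. A nonzero root of $\chi_i$ would make some ratio $w_i/w_j$ algebraic over $\mathbb K$. Hence all its roots are zero.

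**Step 4: the contradiction.** Let $d_t$ be the largest degree of $f_i$ over $i\in I_t$. Let $L_t$ be diagonal, with entries $w_i^{d_t}h^{(d_t)}(z^0_{t,i})$ for $i\in I_t$ and zero otherwise. Then $L_t\ne0$.

Take a real vector $v\in V_{t+1}$. In (6), delete the coordinates outside $I_t$, and then apply $\partial_t^{d_t}$. Both operations preserve $V_t$, so $L_tBv\in V_t$.

Number our $n$ consecutive times from $1$ to $n$. Since $w$ lies in every $V_t$, all the vectors $L_sB\cdots L_tBw$ lie in $V_s$. By Lemma 4, some $V_s$ contains the range of $L_s$. It therefore contains $e_i$ for some $i\in I_s$, a contradiction. ∎

*Proof of part 1.* Only countably many exponential polynomials agree with $h$ on some interval. Let $\mathbb K$ be generated by the coefficients of their minimal polynomials, and by the leading coefficients of those that are polynomials. This field is countable, so almost every $(A,w)$ is algebraically independent over it.

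Suppose $(a,u)$ is singular for all $u$ in an open box. Let $V_t(u)$ be the real span of $\partial_1z_t,\dots,\partial_tz_t$. It depends only on $y=(u_1,\dots,u_{t-1})$. Shrink the box so that every $\dim V_t$ and every $I_t$ is constant. Then $V_t$ is continuous in $y$, and (6) again holds at $n$ consecutive times.

Fix such a time. If $z_{t,i}/w_i-z_{t,j}/w_j$ had zero gradient on an open set, the argument of Step 1 would contradict our assumption on (5), now by Lemma 5(1). So after shrinking again, all these gradients are nonzero.

Fix a base point $u^0$, and near it choose a continuous annihilator $\lambda(y)$ of $V_t$ with support exactly $I_t$. Restrict $y$ to a line through the base point along which the $\alpha_j$ have distinct derivatives. Lemma 6, applied to (7), shows that $h$ is an exponential polynomial near $z^0_{t,i}$ for each $i\in I_t$.

Steps 3 and 4 differentiate only in $u_t$, and only the coordinates in $I_t$. They therefore apply to the actual functions on a smaller box, and give the same contradiction. ∎

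### B.1 Proofs of Lemmas 3–6

*Proof of Lemma 3.* Write $\theta=(A,w)$. A dependence gives an integer polynomial $P$, functions $q_1,\dots,q_r$ from the list, and critical points $x_1,\dots,x_r$ such that $P(\theta,q(x))=0$ and $P(\cdot,q(x))\not\equiv0$. Replacing $P$ by a suitable derivative in $\theta$, we may assume also that $\nabla_\theta P\ne0$ at this point.

Then $(\theta,x)$ lies on the smooth hypersurface $\{P(\theta,q(x))=0,\ \nabla_\theta P\ne0\}$, and the normal there is $(\nabla_\theta P,0)$. So $\theta$ is a critical value of the projection of this hypersurface. There are countably many such hypersurfaces, and Sard's theorem applies to each. ∎

*Proof of Lemma 4.* Let $Z_t$ be the support of the diagonal of $L_t$. Choose $s$ minimizing $s+|Z_s|$, and call the minimum $T$. Then $T\le n+1$, and $|Z_t|\ge T-t$ for all $t$.

Let matrices act on exterior powers. Define $\Xi_T=1$ and $\Xi_t=L_tB(w\wedge\Xi_{t+1})$. Then $\Xi_s$ is the wedge product of $|Z_s|$ of the vectors in the statement, so it suffices to show $\Xi_s\ne0$. Its coordinates are polynomials over $\mathbb K$ in the entries of $(B,w)$, which are also algebraically independent. We therefore need only one real choice of $(B,w)$ with $\Xi_s\ne0$.

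Take $w=(1,\dots,1)$ and $B_{ij}=\tau^{ni+j}/(i+j)$, with $\tau\to\infty$. All minors of the Cauchy matrix $(1/(i+j))$ are nonzero. Write $\Sigma S$ for the sum of the elements of a set $S$. We claim that for $S\subset Z_t$ of size $T-t$,
$$(\Xi_t)_S=\tau^{k_t+n\Sigma S}(\kappa_{t,S}+o(1)),\qquad\kappa_{t,S}\ne0,$$
with $k_t$ independent of $S$. The other coordinates vanish.

We use downward induction. The coordinate $(\Xi_t)_S$ is $\tau^{n\Sigma S}$ times a sum over sets $S'\subset Z_{t+1}$ of size $T-t-1$ and indices $i\notin S'$, where $S'=\emptyset$ if $t+1=T$. Each term has a nonzero leading coefficient and exponent $k_{t+1}+(n+1)\Sigma S'+i$. This exponent has a unique maximizer: take the largest elements of $Z_{t+1}$ for $S'$, and then the largest remaining $i$. This proves the claim. ∎

*Proof of Lemma 5.* For (2), we have $H'(x)=\alpha H'(y)$ and $H''(x)=\alpha^2H''(y)$. If $H'(y)=0$, then $\beta$ is a critical value of $H(y)-H(x)$. Otherwise $(\alpha,\beta)$ is the value at $(x,y)$ of the map $\big(H'(x)/H'(y),\,H(y)-H(x)\big)$, whose derivative there annihilates $(1,\alpha)$. Sard's theorem applies in both cases.

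For (1), write the condition as $H(\alpha v+a)=H(v)+\beta$ on some interval $J$. The set of such pairs is a countable union of compact sets. Only countably many values are taken by $H$ on a whole interval. Discard those $\beta$ that are differences of two such values. For the remaining pairs, $H$ is constant on no subinterval of $\alpha J+a$.

Suppose the remaining set is not null. Then there is one rational interval $J$ for which uncountably many $\alpha$ each admit uncountably many $\beta$. Fix one of them, $\alpha_0$. Distinct values of $\beta$ require distinct values of $a$. So there are two solutions $(a,\beta)$ and $(a',\beta')$ for which $t=(a'-a)/\alpha_0$ satisfies $0<|t|<|J|/2$. With $\delta=\beta'-\beta$, we obtain
$$H(v+t)-H(v)=\delta\quad\text{on }J'=J\cap(J-t).$$
For each of our uncountably many $\alpha$, with a corresponding $a$, it follows that $H(x+\alpha t)-H(x)=\delta$ on $\alpha J'+a$.

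Uncountably many of these intervals contain a common rational interval $J''$. Among the corresponding values of $\alpha$, choose one that is a limit of others, $\alpha_k\to\alpha$. On $J''+\alpha t\subset\alpha J+a$, the continuous function $H$ has the arbitrarily small periods $(\alpha_k-\alpha)t$. It is therefore constant there, a contradiction. ∎

*Proof of Lemma 6.* The vectors $\gamma_j=(\alpha_j'(0),1)$ are pairwise nonparallel. For small $\rho$, let $J_j=[-\rho|\gamma_j|,\rho|\gamma_j|]$. For $v\in J_i$, let $y_i(v)$ be the first coordinate of $p=v\gamma_i/|\gamma_i|^2$. There is $\kappa>0$ such that for $j\ne i$,
$$\big|v+(\alpha_j'(0)-\alpha_i'(0))\,y_i(v)\big|=|\gamma_j\cdot p|\le(1-\kappa)\rho|\gamma_j|.$$
Choose $\kappa'$ small, and then $\rho$ small. Then $v+\alpha_j(y)-\alpha_i(y)\in J_j$ whenever $|y-y_i(v)|\le\kappa'\rho$. Define an operator on $\prod_jC(J_j)$ by
$$(\mathcal TF)_i(v)=-\frac1{2\kappa'\rho}\int_{|y-y_i(v)|\le\kappa'\rho}\ \sum_{j\ne i}\frac{\beta_j(y)}{\beta_i(y)}\,F_j\big(v+\alpha_j(y)-\alpha_i(y)\big)\,dy.$$
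Each $\alpha_j-\alpha_i$ is a $C^1$ diffeomorphism near $0$. After a change of variables, each term has the form $\int k(v'-v)F_j(v')\,dv'$, with $k$ continuous and limits of integration continuous in $v$. By the Arzelà–Ascoli theorem $\mathcal T$ is compact, so its fixed vectors form a finite-dimensional space.

Every small translate $(f_j(\cdot+s))_j$ is a fixed vector. Thus the small translates of $f_j$ span a finite-dimensional space $\mathcal Y\subset C(J_j)$. A narrow mollification of $f_j$ lies in $\mathcal Y$ together with all its derivatives, so it is an exponential polynomial. These mollifications converge to $f_j$, and their span is closed. Hence $f_j$ is an exponential polynomial. ∎

## C Additional proofs for Sections 2 and 3: Embedding results

*Proof of Lemma 1.* The right side of (1) is a contraction in the supremum norm. So there is a unique bounded solution. It depends continuously on the triple in that norm, and it is the uniform limit of the iterates starting from $0$.

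The derivatives of the $j$th iterate are the $j$-term truncations of (2), with the slopes evaluated at earlier iterates. The $k$th term is bounded by a constant times $(\|A\|_2L)^k$. It converges uniformly as $j\to\infty$, because $\sigma'$ is uniformly continuous on bounded sets. Dominated convergence gives (2), and also the continuity of both series in $x$ and in the triple. ∎

### C.1 Proof of Proposition 2

Immersion on a compact subset of $M\setminus P$ is an open condition on $\omega$. So is the separation of a compact set of pairs of distinct points. By Baire's theorem it suffices to prove that these conditions are dense in $\mathcal O$. We start from an observation $\omega_0$ for which all points outside $P$ are $N$-controllable.

**Immersion.** The plan is to move the state in $N$ steps and steer it back in the next $N$. Let $E(z,u)$ be the preactivation reached from $z$ after the inputs $u\in\mathbb R^N$. Put
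$$u^-(x)=(\omega(\phi^tx))_{-N<t\le0},\qquad u^+(x)=(\omega(\phi^tx))_{0<t\le N}.$$
Then $g(x)=E(g(\psi^Nx),u^-(x))$ and $g(\phi^Nx)=E(g(x),u^+(x))$.

Fix $x_0\notin P$. Both $x_0$ and $\phi^Nx_0$ are controllable. Near each of the two corresponding triples $(z,u,z')$, the implicit function theorem gives a $C^1$ map $\alpha^\pm$ with
$$E\big(z,u+\alpha^\pm(z,u,z')\big)=z',\qquad\alpha^\pm\big(z,u,E(z,u)\big)=0.$$
Choose a closed coordinate ball $U$ about $x_0$ whose iterates $\phi^tU$, for $-N<t\le N$, are disjoint. Take $U$ and a neighborhood $\mathcal O'$ of $\omega_0$ small enough that the triples stay in the domains of $\alpha^\pm$.

Let $\omega\in\mathcal O'$, and let $v:U\to\mathbb R^n$ be $C^1$-small and supported in the interior of $U$. For $x\in U$, add to $u^-(x)$ and $u^+(x)$ the vectors
$$\alpha^-\big(g(\psi^Nx),u^-(x),g(x)+v(x)\big)\quad\text{and}\quad\alpha^+\big(g(x)+v(x),u^+(x),g(\phi^Nx)\big).$$
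This defines an observation $\tilde\omega\in C^1(M)$, which tends to $\omega$ in $C^1$ as $v\to0$ in $C^1$.

On the iterates of $U$, define $\tilde g$ by running the modified inputs from $g(\psi^Nx)$. Elsewhere put $\tilde g=g$. Since $\tilde g=g$ on $\phi^NU$, this function solves (1) for $\tilde\omega$. By uniqueness, $g_{\tilde\omega}=g+v$ on $U$.

As $n\ge2m$, an arbitrarily small $v$ makes $g+v$ an immersion on the concentric ball of half the radius. Immersion on that ball is therefore open and dense in $\mathcal O'$. Finitely many such balls cover any compact subset of $M\setminus P$, which proves density.

**Injectivity.** Let $x\ne y$ with $x\notin P$. We may assume $y\notin\{\psi x,\dots,\psi^{N-1}x\}$. Otherwise exchange $x$ and $y$, which works because their orbit has at least $2N$ points.

We show that $\partial_\omega(g(x)-g(y))$ is onto at $\omega_0$. By (2), it is integration against a finite vector-valued measure. So we may test it on any bounded function $\eta$, and we take $\eta$ supported on $\{x,\dots,\psi^{N-1}x\}$. Writing $\delta$ for the resulting variation of $g$, we have
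$$\delta(x)=(I-Q)^{-1}\sum_{k<N}J_k(x)w\,\eta(\psi^kx),\qquad\delta(y)=Q'\delta(x).$$
Here $Q=J_p(x)$ if $x$ has period $p$, and $Q=0$ if $x$ is not periodic. Similarly, $Q'=J_j(y)$ for the least $j\ge1$ with $\psi^jy=x$, and $Q'=0$ if there is none. Both matrices have norm less than $1$. By controllability, $\delta(x)-\delta(y)$ takes every value in $\mathbb R^n$.

Given a compact set of such pairs, choose $\eta_1,\dots,\eta_k\in C^1(M)$ on whose span the derivative is onto at every pair. For $\omega=\omega_0+\sum_iv_i\eta_i$, with $v$ small and $(x,y)$ near the compact set, the equation $g(x)=g(y)$ defines a $C^1$ manifold of dimension $2m+k-n<k$. Its projection to $v$ is null. So arbitrarily small $v$ separate all the pairs.

For each of the finitely many pairs in $P$, the same computation with $\eta$ supported at $x$ shows that the derivative is nonzero at every $\omega$. Separating such a pair is therefore also a dense condition. ∎

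### C.2 Fixed points

**Lemma 7.** *Fix $b$ and any activation. For almost every $(A,w)$, the following holds under Assumption 1. If $x$ is a fixed point and $D\phi(x)$ has distinct eigenvalues, then for an open dense set of $\omega$, the point $x$ is $n$-controllable and $Dg(x)$ is injective.*

*Proof.* Put $u=\omega(x)$, $z=g(x)$ and $D=\operatorname{diag}\sigma'(z)$. Then $z=A\sigma(z)+wu+b$. Where $u\ne0$ and $\|A\|_2<1$, this equation defines a $C^1$ change of coordinates between $(A,w,u)$ and $(A,z,u)$.

Fix $u\ne0$ and $z$ with all $z_i\ne b_i$. With $w=(z-b-A\sigma(z))/u$, the determinant of $(w,ADw,\dots,(AD)^{n-1}w)$ is a polynomial in $A$. It is nonzero when $A$ is small and diagonal and $AD$ has distinct diagonal entries. Its zero set is therefore null in the second coordinate system, and hence in the first. For almost every $(A,w)$, the determinant is thus nonzero for an open dense set of $u$.

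Let $\mu_j$ and $\xi_j$ be the complex eigenvalues and eigenvectors of $D\psi(x)$. By (2),
$$Dg(x)\xi_j=d\omega(\xi_j)\,(I-\mu_jAD)^{-1}w.$$
The condition that all $d\omega(\xi_j)$ are nonzero is open and dense. A relation $\sum_j\gamma_j(I-\mu_jAD)^{-1}w=0$ gives $q(AD)w=0$, where
$$q(X)=\sum_j\gamma_j\prod_{i\ne j}(1-\mu_iX).$$
This polynomial has degree less than $n$, so controllability forces $q=0$. Evaluating at $1/\mu_j$ gives $\gamma_j=0$. ∎

### C.3 Proof of Theorem 2

Take $(A,w)$ as in Proposition 1 and Lemma 7, with $A$ invertible and all $w_i\ne0$. Let $N=2n^3$, and divide $u\in\mathbb R^N$ into $2n$ blocks of length $n^2$. If $(a,u)$ is singular, then every block is singular from its own starting state.

Each singular block satisfies one of countably many $C^1$ equations $\Psi(a,u)=0$, where $\Psi$ does not involve later blocks and has nonzero gradient in the inputs of that block. If some $z_{t,i}$ in the block equals a point $p\notin\Omega$, take $\Psi=z_{t,i}-p$. Otherwise Proposition 1(2) gives a minor that vanishes but has a nonzero Taylor series, and we take $\Psi$ to be a suitable derivative of it.

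These $2n$ equations have independent gradients. Hence the singular pairs lie in countably many $C^1$ manifolds of dimension $n+N-2n=N-n$.

Let $U\subset M\setminus P$ be a closed ball with $U,\psi U,\dots,\psi^{N-1}U$ disjoint. Using fixed bump functions, add a constant to $\omega$ on each of these sets. The input word $u_\omega(x)$ of each $x\in U$ becomes $u_\omega(x)+v$, where $v\in\mathbb R^N$ is the vector of constants.

If some $x\in U$ is then not $N$-controllable, we have $v=u-u_\omega(x)$ for a singular pair $(a,u)$. Such $v$ lie in countably many $C^1$ images of manifolds of dimension $N-n+m<N$, so they form a null set. Controllability on $U$ is therefore open and dense in $\omega$.

Countably many such balls cover $M\setminus P$. Proposition 2 gives the first statement. Under Assumption 3, Lemma 7 adds immersion on $P$, so embeddings are dense. They are open by Lemma 1. ∎

### C.4 Proof of Theorem 3

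Take $(A,w)$ as in Section C.3. Choose one point $x$ in each minimal set. The condition that $x$ is $n^2$-controllable is open in $\omega$. If $x$ is fixed, it is dense by Lemma 7.

Otherwise $x$ is not periodic. Put
$$\Gamma(\omega)=g_\omega(\psi^{n^2}x),\qquad\Lambda(\omega)=\big(\omega(\psi^{n^2-1}x),\dots,\omega(x)\big).$$
After a small perturbation of $\omega$, the rank of $D\Gamma$ is locally constant. The level set of $\Gamma$ is then locally a $C^1$ submanifold with tangent space $\ker D\Gamma$.

By (2), the components of $D\Gamma$ are measures carried by $\{\psi^kx:k\ge n^2\}$. No nonzero combination of the components of $\Lambda$ is such a measure. Hence $\Lambda$ maps $\ker D\Gamma$ onto $\mathbb R^{n^2}$. We can thus vary the last $n^2$ inputs over an open set while keeping the starting state fixed. Proposition 1(1) now gives density.

There are countably many minimal sets, so for a residual set of $\omega$ all the chosen points are controllable. Fix such an $\omega$. The set of points that are $N$-controllable for some $N$ is open. It is forward invariant, since $J_{k+1}(\phi x)=AD(x)J_k(x)$ and $AD(x)$ is invertible. Every backward orbit accumulates on a whole minimal set, and hence on a chosen point. So this open set is all of $M$.

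By compactness, one value of $N$ works for all points of $M$ and all observations in a neighborhood $\mathcal O$ of $\omega$. The only periodic points are the finitely many fixed points. Proposition 2 and Lemma 7 therefore show that embeddings are dense in $\mathcal O$. Hence they are dense in $C^1(M)$, and they are open by Lemma 1. ∎
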